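\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Sign regularity and accurate computations between the zeros of $q$-Abel polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $q$-Abel basis is known to be totally positive, up to signs, on the half-line opposite to its zeros. This work studies the region that the zeros occupy. On each explicit gap between consecutive groups of nodes of the dual basis, the collocation matrices of every size become strictly sign regular once the basis is rotated cyclically and its signs are adjusted. The first gap exists for every $q>0$, and each later one when $q$ is close enough to $1$. For Abel polynomials the gaps are all the intervals between consecutive nonnegative multiples of the parameter. Beyond the first gap, no reordering gives total positivity if the degree is large enough. Nevertheless, all minors, the inverse and the singular values can be computed to high relative accuracy from the distances among the nodes and the ends of the gap. The cost is polynomial for the inverse and, when $q=1$, for all these problems.
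\end{abstract}

\section{Introduction}

The Abel polynomials $x(x-\alpha m)^{m-1}$ form one of the classical sequences of binomial type. Their $q$-analogue, which goes back to Jackson (see \cite{Cigler,Johnson}), is defined for $q>0$ and $\alpha\in\mathbb R$ by
\begin{equation}\label{eq:def}
A_0^{(q,\alpha)}(x):=1,\qquad A_m^{(q,\alpha)}(x):=x\prod_{l=1}^{m-1}(xq^l-\alpha[m]),\quad m\ge1,
\end{equation}
where $[m]:=1+q+\cdots+q^{m-1}$ and $[0]:=0$.

The total positivity of these polynomials has been examined from several directions. Their coefficient matrices count labeled forests and were studied in \cite{Sokal} and, for a $q$-analogue, in \cite{Gilmore}. Khiar, Mainar, Royo-Amondarain and Rubio \cite{KMRR} obtained the bidiagonal factorization of the change of basis to the monomials. They deduced that the collocation matrices of \eqref{eq:def} are strictly totally positive, up to signs, when the nodes and $\alpha$ have opposite signs. For $q=1$, the total positivity of convolution powers \cite{KP} applies to the factors $(x-\alpha m)^{m-1}$ beyond all their zeros.

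Such properties matter numerically because they lead to algorithms with high relative accuracy, whose errors do not depend on the conditioning of the matrix. Algorithms of this kind are available for totally positive matrices \cite{Koev}, for their column reversals \cite{KD} and under other sign conditions on a bidiagonal factorization \cite{Huang}.

This paper asks what remains of this structure when the nodes lie \emph{among} the zeros. The change of basis to the monomials then produces cancellations, and the basis in its natural order is in general not sign regular. The answer is that the basis must be ordered cyclically. For instance, for $q=\alpha=1$ and $0\le j<n$, all minors of order $k$ of the collocation matrices of
\[
(|A_{j+1}|,\ldots,|A_n|,A_0,\ldots,A_j)
\]
on $(j,j+1)$ have the same strict sign. As $k$ increases, this sign is $+$ for $k\le j+1$ and then follows the pattern $-,-,+,+,-,-,\ldots$. For $q>1$ and $\alpha=1$ we prove the same on
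\[
G_j:=\big([j],\,[j+1]q^{-j-1}\big)
\]
whenever this interval is nonempty. The interval does not depend on $n$, and each of its ends is optimal up to a factor $q$. All other $q>0$ and $\alpha\ne0$ reduce to these cases.

For $q=1$ the signs could be derived from the classical Wronskian criterion for Descartes' rule of signs \cite[Part V]{PS}, because the Wronskians factor. For $q\ne1$ our product formula covers only nodes in geometric progression, and we reach arbitrary nodes by an induction based on Sylvester's identity. The induction involves no cancellation, so it also evaluates the minors accurately. Three-term determinantal identities were used in this way for Schur functions in \cite{FGK}.

Section \ref{sec:not} fixes the notation and collects the results that we use. Section \ref{sec:sign} determines the sign of every minor. Section \ref{sec:hra} deals with accurate computations with collocation and Gramian matrices. Section \ref{sec:ex} contains examples, and Section \ref{sec:con} lists what remains open.

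\section{Notations and auxiliary results}\label{sec:not}

A matrix is \emph{totally positive} (TP) if its minors are nonnegative, and \emph{strictly totally positive} (STP) if they are positive. It is \emph{strictly sign regular} (SSR) with signature $(\epsilon_1,\epsilon_2,\ldots)$ if each minor of order $k$ has the strict sign $\epsilon_k$. If $M$ is a square SSR matrix and $c\ne0$, the number of zero entries of $Mc$ is at most the number of sign changes of $c$ \cite[Chapter 5]{Karlin}.

A quantity is computed to \emph{high relative accuracy} (HRA) if its relative error is at most the unit round-off times a constant, which here depends only on the size of the matrix. Overflow and underflow are disregarded. Products, quotients and sums of numbers of equal sign preserve HRA. We use two known facts.
\begin{itemize}
\item[(H1)] If the minors of a nonsingular matrix of order $n+1$ can be computed to HRA, so can its singular values. Gaussian elimination with complete pivoting is carried out with $O(n^3)$ minors, and the algorithm of \cite[Section 3]{DGESVD} is applied to the resulting factorization.
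\item[(H2)] The bidiagonal decomposition of a nonsingular TP matrix consists of the multipliers and diagonal pivots of its complete Neville elimination. Its leading principal minors are products of these pivots. If the decompositions of two such matrices are known to HRA, that of their product is obtained to HRA in $O(n^3)$ operations \cite[Algorithm 5.1]{Koev}.
\end{itemize}

Comparing zeros and leading coefficients gives
\begin{equation}\label{eq:sym}
A_m^{(q,\alpha)}(\alpha x)=\alpha^mA_m^{(q,1)}(x),\qquad
A_m^{(q,\alpha)}=q^{m(m-1)}A_m^{(1/q,\alpha/q)}.
\end{equation}
We therefore assume from now on that $q\ge1$ and $\alpha=1$, and write $A_m$ for $A_m^{(q,1)}$. Collections of nodes are multisets. For $r\ge0$ let
\[
\ell_r:=[r]q^{-r}=q^{-1}+\cdots+q^{-r},\qquad X_r:=\{\ell_r,\ell_rq,\ldots,\ell_rq^r\}.
\]
The \emph{gap} $G_j=([j],\ell_{j+1})$ separates $X_j$ from $X_{j+1}$. The numbers $\gamma_i:=\ell_{i+1}-[i]$ satisfy
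\begin{equation}\label{eq:gaps}
\gamma_{i-1}=\gamma_i+(q^{i-1}-q^{-i-1})\ge\gamma_i,\qquad i\ge1.
\end{equation}
Hence, if $G_j$ is nonempty, so are $G_0,\ldots,G_{j-1}$.

We write $g[x_0,\ldots,x_r]$ for a divided difference. The formula for the iterated $q$-derivatives of $A_m$ (see (2.1) and (2.2) of \cite{Cigler}) says that, for $r<m$,
\begin{equation}\label{eq:dd}
A_m[c,c/q,\ldots,c/q^r]=\frac{c-[r]}{[r]!}\prod_{s=0}^{r-1}([m]-[s])\prod_{l=1}^{m-r-1}(cq^l-[m]),
\end{equation}
where $[r]!:=[1]\cdots[r]$. With the convention $\prod_{l=1}^{N}:=1/\prod_{l=N+1}^{0}$ for $N<0$, this is an identity of rational functions of $c$ for all $r,m\ge0$. In particular,
\begin{equation}\label{eq:dual}
A_m[X_r]=0\quad(m\ne r),\qquad A_r[X_r]=q^{\binom r2},
\end{equation}
so the $X_r$ are the nodes of the dual basis.

\section{Signs of the minors of $q$-Abel collocation matrices}\label{sec:sign}

For a set $S=\{m_1<\cdots<m_k\}$ of nonnegative integers define the symmetric polynomial
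\[
\tau_S(t_1,\ldots,t_k):=\frac{\det\big(A_{m_l}(t_i)\big)_{i,l}}{\prod_{i<l}(t_l-t_i)}
=\det\big(A_{m_l}[t_1,\ldots,t_i]\big)_{i,l},\qquad \tau_\emptyset:=1.
\]
A \emph{hole} of $S$ is an integer $r\notin S$ with $0\le r<k$, and a \emph{particle} is an element $m\in S$ with $m>k$. A set without holes equals $\{0,\ldots,k-1\}$. We call it \emph{trivial}, and then $\tau_S=q^{\binom k3}$.

Our starting point is an evaluation of the type collected in \cite[Section 2.2]{Kratt}.

\begin{lemma}\label{lem:geo}
With $C_S:=\prod_{i<l}([m_l]-[m_i])\big/\prod_{r<k}[r]!>0$,
\begin{equation}\label{eq:geo}
\tau_S(c,c/q,\ldots,c/q^{k-1})=C_S\prod_{r\text{ hole}}\ \prod_{l=0}^{k-r-1}(cq^{-l}-[r])\prod_{m\text{ particle}}\ \prod_{l=1}^{m-k}(cq^l-[m]).
\end{equation}
\end{lemma}

\begin{proof}
In the determinant with entries \eqref{eq:dd}, extract $(c-[r])/[r]!$ from row $r=0,\ldots,k-1$, and $\prod_{l=1}^{m-k}(cq^l-[m])$ from the column of $m$. Since $q^m=1+(q-1)[m]$, the remaining entry is $\pi_r([m])$, where
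\[
\pi_r(z):=\prod_{s=0}^{r-1}(z-[s])\prod_{s=r+1}^{k-1}\big(cq^{-s}(1+(q-1)z)-z\big)
\]
has degree at most $k-1$. Thus the left side of \eqref{eq:geo} equals
\[
\prod_{i<l}([m_l]-[m_i])\prod_{m\in S}\prod_{l=1}^{m-k}(cq^l-[m])
\]
times a factor independent of $S$. The trivial set determines that factor, and \eqref{eq:geo} follows.
\end{proof}

Fix $j$ with $G_j\ne\emptyset$, put $\xi:=j+1/2$, and define
\begin{equation}\label{eq:eps}
\varepsilon(S):=\sgn\Big(\prod_{l=0}^{k-1}(\xi-l)^{k-l}\prod_{m\in S}(\xi-m)^{m-k}\Big),\qquad \delta_S:=\varepsilon(S)\tau_S.
\end{equation}
Equivalently, $\varepsilon(S)$ is the product of $(-1)^{c-k}$ over the holes and particles $c>j$. We shall show that $\delta_S$ is positive on $G_j^k$ by moving one node at a time.

\begin{lemma}\label{lem:move}
Let $m\in S$ and $r\notin S$ with $0\le r<m$. Put
\[
S^-:=S\setminus\{m\},\quad S^+:=S\cup\{r\},\quad S':=S^-\cup\{r\},\quad
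\eta:=\sgn\big((\xi-k)(\xi-m)(\xi-r)\big).
\]
For any multiset $U$ of $k-1$ nodes, and whenever the denominators are nonzero,
\begin{equation}\label{eq:move}
\frac{\delta_S(U,y)}{\delta_{S'}(U,y)}=\frac{\delta_S(U,z)}{\delta_{S'}(U,z)}
+\eta\,(y-z)\,\frac{\delta_{S^-}(U)\,\delta_{S^+}(U,y,z)}{\delta_{S'}(U,y)\,\delta_{S'}(U,z)}.
\end{equation}
\end{lemma}

\begin{proof}
Sylvester's identity, divided by the Vandermonde determinants, reads
\[
\tau_S(U,y)\tau_{S'}(U,z)-\tau_S(U,z)\tau_{S'}(U,y)=(y-z)\,\tau_{S^-}(U)\,\tau_{S^+}(U,y,z).
\]
It remains to compute $\varepsilon(S)\varepsilon(S')\varepsilon(S^-)\varepsilon(S^+)$. Up to squares, the first products in \eqref{eq:eps} contribute $\xi-k$ and the second ones contribute $(\xi-m)(\xi-r)$. So this sign is $\eta$.
\end{proof}

The moves take nodes out of the gap, so the induction needs a wider class of configurations. Fix $v\in G_j$. A multiset is \emph{standard} if it consists of some \emph{free} nodes $\le v$ and a \emph{string} $vq,\ldots,vq^s$ with $0\le s\le j$. Its standard order lists the free nodes increasingly and then the string decreasingly.

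Let $a(S)$ be the largest hole or particle of $S$ that does not exceed $j$, if there is one. To each nontrivial $S$ we attach a list $Z(S)=(z_1,z_2,\ldots)$:
\begin{enumerate}
\item[1)] if $a=a(S)$ is a particle, $Z(S):=([a]q^{-k},\ldots,[a]q^{-1})$;
\item[2)] if $a=a(S)$ is a hole, $Z(S)$ is $X_a$ in increasing order;
\item[3)] if $a(S)$ does not exist, the least hole $r$ exceeds $j$, and $Z(S)$ is $X_r$ in decreasing order.
\end{enumerate}
In each case
\begin{equation}\label{eq:zero}
\tau_S(T)=0\quad\text{whenever }T\supseteq Z(S).
\end{equation}
In case 1) this holds because $Z(S)$ consists of $k$ zeros of $A_a$. In the other two it follows from \eqref{eq:dual}.

A multiset $T=(t_1,\ldots,t_k)$ is \emph{admissible} for $S$ if the following holds. In cases 1) and 2), $T$ is standard and, in standard order, $t_i\ge z_i$ for all entries of $Z(S)$, with at least one strict inequality. In case 3), $T$ in decreasing order satisfies $t_i\le z_i$ for all entries of $Z(S)$, again with at least one strict inequality. For a trivial set, every $T$ is admissible.

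\begin{lemma}\label{lem:adm}
Let $a\le j$, and suppose that $S$ has no hole or particle among $a,\ldots,j$. Then every standard multiset of $k$ nodes $\ge\ell_a$ is admissible for $S$.
\end{lemma}

\begin{proof}
If $a(S)$ exists, then $z_i\le[a(S)]<\ell_a$ by \eqref{eq:gaps}. In case 3), the $i$th largest node is at most $vq^{\max(s+1-i,0)}$. For $i\le r+1$ this is less than $z_i=\ell_rq^{r+1-i}$, because $s<r$ and $v<\ell_r$.
\end{proof}

\begin{proposition}\label{prop:main}
If $T$ is admissible for $S$, then $\delta_S(T)>0$.
\end{proposition}

\begin{proof}
Let $\omega(S):=\sum_{m\in S}m-\binom k2\ge0$. We use induction on the pair $(\omega(S),\max(j+1-k,0))$, ordered lexicographically. The claim is clear for trivial sets.

For a nontrivial $S$ we choose $m\in S$ and $r\notin S$ with $r\le k\le m$, where $r=k$ is used only if $k\le j$. The values of $\omega$ at $S'$, $S^-$ and $S^+$ are smaller than $\omega(S)$ by $m-r$, $m-k+1$ and $k-r$, respectively. So these three sets precede $S$.

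We then change $T$ by successive moves of a node $y$ to a position $z$, the other nodes forming $U$. Each move will satisfy:
\begin{itemize}
\item $\eta(y-z)>0$;
\item $(U,y)$ and $(U,z)$ are admissible for $S'$, $U$ is admissible for $S^-$, and $(U,y,z)$ is admissible for $S^+$.
\end{itemize}
By Lemma \ref{lem:move} and the induction hypothesis, each move strictly decreases $\delta_S/\delta_{S'}$, and the denominator stays positive. It is therefore enough to arrive at $\delta_S>0$, or at $\delta_S=0$ after at least one move.

In Cases A, B and D below, we replace $t_1,t_2,\ldots$ in turn by the entries $z_1,z_2,\ldots$ of $Z(S)$, skipping those that already agree. At least one move is made, and \eqref{eq:zero} applies at the end. The move of $t_i$ has
\begin{equation}\label{eq:lists}
U=(z_1,\ldots,z_{i-1},t_{i+1},\ldots,t_k),\qquad (U,y,z)=(z_1,\ldots,z_i,t_i,\ldots,t_k).
\end{equation}
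In Cases A and B the string is consumed from its top. Hence all multisets involved are standard, the lists \eqref{eq:lists} are in standard order, and all their nodes are $\ge\ell_a$, where $a=a(S)$.

\emph{Case A: $a$ is a particle.} Take $m=a$ and any hole $r$. As $r<k<m\le j$, we have $\eta=1$, and the nodes move to the left. Lemma \ref{lem:adm} applies to $S'$ and $S^-$. It also applies to $S^+$, unless $a$ is still a particle of $S^+$. In that event $Z(S^+)=(z_1/q,z_1,\ldots,z_k)$. The second list in \eqref{eq:lists} dominates it, with the strict inequality $t_i>z_i$ in position $i+1$.

\emph{Case B: $a$ is a hole, and $k\in S$ or $k>j$.} Here $S$ has no particle $\le j$. Take $r=a$, and let $m$ be the least element of $S$ that is $\ge k$. Either $m=k$ or $m\ge k>j$, so $\eta=1$, and the nodes move to the left.

The only possible new hole of $S^+$ is $k$, and this requires $k>j$. The set $S^-$ has no new particle, since $k\notin S^-$. So Lemma \ref{lem:adm} applies to $S'$ and $S^+$, and also to $S^-$ unless $a$ is still a hole of $S^-$. In that event $Z(S^-)=Z(S)$. For each $l$ we have $t_{l+1}\ge t_l$ or $t_{l+1}\ge v>[a]$. Thus $t_{l+1}\ge z_l$ for $i\le l\le a+1$, strictly for $l=i$, and $U$ is admissible.

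\emph{Case C: $a$ is a hole, $k\notin S$ and $k\le j$.} Now $S$ contains none of $k,\ldots,j$. Take $r=k$ and $m=\max S>j$, so that $\eta=-1$. Move the free nodes, largest first, to the next position of the string. A node that already occupies that position, which can happen only for $q=1$, joins the string without a move. The nodes move to the right, and the string never has more than $k\le j$ terms.

We have $Z(S')=Z(S^+)=Z(S)$. Either $Z(S^-)=Z(S)$ as well, or Lemma \ref{lem:adm} applies to $S^-$. Every list involved consists of an initial segment of $T$ followed by nodes $\ge v>[a]$, so the admissibility conditions persist.

We arrive at $(vq,\ldots,vq^k)$ and apply \eqref{eq:geo} with $c=vq^k$. The factors of the holes are positive, since $cq^{-l}\ge v>[j]$. Every particle $p$ exceeds $j$, and its factors are negative, since
\[
cq^l\le vq^p<\ell_pq^p=[p].
\]
The sign of the product is $\varepsilon(S)$, so $\delta_S>0$ there.

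\emph{Case D: $a(S)$ does not exist.} Take the least hole $r$ and $m=\max S$. As $j<r<k\le m$, we have $\eta=-1$, and the nodes move to the right. The lists \eqref{eq:lists} are decreasing, and none of $S'$, $S^-$, $S^+$ has a hole or particle $\le j$.

If $r=k-1$, then $S^-$ is trivial. Otherwise $Z(S^-)=Z(S)$, and $U$ is admissible because $t_{l+1}\le t_l\le z_l$ and $t_i<z_i$. Each of $S'$ and $S^+$ is trivial or has a least hole $r'>r$. The $l$th entry of $(U,y)$, $(U,z)$ or $(U,y,z)$ is at most $\ell_rq^{\max(r+2-l,0)}$. For $l\le r'+1$ this is less than $\ell_{r'}q^{r'+1-l}$, as required.
\end{proof}

We can now state the main result. Let $\sigma_m:=1$ for $m\le j$ and $\sigma_m:=(-1)^{m-1}$ for $m>j$.

\begin{theorem}\label{thm:main}
Let $q\ge1$, $0\le j<n$ and $G_j\ne\emptyset$. For any nodes $t_1<\cdots<t_{n+1}$ in $G_j$, the collocation matrix of the rotated basis
\begin{equation}\label{eq:rot}
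(\sigma_{j+1}A_{j+1},\ldots,\sigma_nA_n,A_0,\ldots,A_j)
\end{equation}
is SSR, with signature
\[
\epsilon_k=1\quad(k\le j+1),\qquad \epsilon_k=(-1)^{\binom{k-j}{2}}\quad(k>j+1).
\]
\end{theorem}

\begin{proof}
Take $v=t_{n+1}$. Any $k$ of the nodes are admissible for any $S$ of size $k$. By Proposition \ref{prop:main}, the minor with columns $A_m$, $m\in S$, in their natural order has the strict sign $\varepsilon(S)$.

Suppose that $h$ elements of $S$ exceed $j$. The first product in \eqref{eq:eps} has the sign $\epsilon_k$, and the second has the sign $(-1)^{h(k-1)}\prod_{m\in S}\sigma_m$. Passing to \eqref{eq:rot} multiplies the minor by $(-1)^{h(k-h)}\prod_{m\in S}\sigma_m$. Since $h(k-1)$ and $h(k-h)$ have the same parity, the resulting sign is $\epsilon_k$.
\end{proof}

The next result gives a rule of signs and shows how far Theorem \ref{thm:main} is optimal.

\begin{corollary}\label{cor:opt}
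Assume the hypotheses of Theorem \ref{thm:main}.
\begin{enumerate}
\item[a)] The number of distinct zeros in $G_j$ of a nonzero polynomial $\sum_{m=0}^nc_mA_m$ is at most the number of sign changes in $(\sigma_{j+1}c_{j+1},\ldots,\sigma_nc_n,c_0,\ldots,c_j)$.
\item[b)] For $j=0$, the reversal of \eqref{eq:rot} has STP collocation matrices on $G_0=(0,1/q)$. For $j\ge1$, no permutation and change of signs of the columns makes a collocation matrix on $G_j$ TP.
\item[c)] Let $n\ge2$, and let $I\supseteq G_j$ be an open interval containing $[j]/q$ or $q\ell_{j+1}$. Then some collocation matrix on $I$ has a zero minor. In particular, the intervals $(j,j+1)$ are maximal for $q=1$.
\end{enumerate}
\end{corollary}

\begin{proof}
For a), include the zeros among the nodes and use the property of SSR matrices recalled in Section \ref{sec:not}.

For b), a reversal multiplies $\epsilon_k$ by $(-1)^{\binom k2}$, which settles $j=0$. If $j\ge1$, the minors of orders one and two force the signs and the order in \eqref{eq:rot}, but $\epsilon_{j+2}=-1$.

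For c), the point $[j]/q$ is a zero of $A_1$ if $j=0$, and of $A_j$ if $j\ge2$. The point $q\ell_{j+1}$ is a zero of $A_{j+1}$ if $j\ge1$. In the two remaining cases $I$ contains the vertex $(1+1/q)/2$ of the parabola $A_2$. The minor of $A_0,A_2$ then vanishes at two nodes symmetric about it.
\end{proof}

\section{Computations to HRA in the gaps}\label{sec:hra}

Let $M:=(A_{l-1}(t_i))_{1\le i,l\le n+1}$, with nodes as in Theorem \ref{thm:main}. By Corollary \ref{cor:opt} b), for $j\ge1$ we cannot reach a TP matrix by reordering the basis. We work with the minors instead, and assume that
\begin{equation}\label{eq:data}
q-1,\qquad t_1-[j],\qquad t_2-t_1,\ \ldots,\ t_{n+1}-t_n,\qquad \ell_{j+1}-t_{n+1}
\end{equation}
are known to HRA. For $q=1$ these are differences of initial data and integers. For $q>1$ the ends of $G_j$ must be computed, so the assumption matters only for nodes very close to an end.

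\begin{theorem}\label{thm:hra}
From the data \eqref{eq:data}, every minor and every singular value of $M$ can be computed to HRA. The entries of $M^{-1}$, and the solution of $Mc=d$ when $d$ has alternating signs, can be computed to HRA in $O(n^4)$ operations.
\end{theorem}

\begin{proof}
Take $v=t_{n+1}$. The proof of Proposition \ref{prop:main} is a recursion whose length is bounded in terms of $n$. It expresses $\delta_S(T)$ by sums, products and quotients of positive quantities. We only have to obtain the distances $|y-z|$ in \eqref{eq:move} and the factors in \eqref{eq:geo}.

The differences $q^e-q^f=q^f(q-1)[e-f]$ and $[e]-[f]=q^f[e-f]$, with $e\ge f$, are available to HRA. So is $\gamma_j$, which is a sum of data, and by \eqref{eq:gaps} so are $\gamma_0,\ldots,\gamma_{j-1}$. Hence we know to HRA all distances between points of the nondecreasing chain
\[
X_0,\ X_1,\ \ldots,\ X_j,\ t_1,\ \ldots,\ t_{n+1}=v,\ vq,\ vq^2,\ \ldots.
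\]
This covers the moves in Cases A, B and C, and the factors of the holes.

The factors of the particles and the moves in Case D have, up to sign, the form
\begin{equation}\label{eq:right}
\ell_rq^e-wq^f=(\ell_r-w)q^e+w(q^e-q^f),\qquad r>j,\quad e\ge f\ge0,
\end{equation}
where $w$ is one of $\ell_{j+1},\ldots,\ell_r$ or a point $\le v$ of the chain. Indeed, in Case D the $l$th largest node is $wq^f$ with such a $w$ and $f\le\max(r+1-l,0)$. This holds for standard multisets. It is inherited by \eqref{eq:lists}, because a node shifts to a later position only when $r$ increases. Finally, $\ell_r-w$ is a sum of powers of $1/q$, distances in the chain and, possibly, the datum $\ell_{j+1}-v$. Thus all minors are obtained to HRA, and (H1) gives the singular values.

Column $i$ of $M^{-1}$ holds the coordinates of the $i$th Lagrange polynomial. By \eqref{eq:dual},
\[
(M^{-1})_{m+1,i}=q^{-\binom m2}\,\frac{P_i[X_m]}{P_i(t_i)},\qquad P_i(x):=\prod_{l\ne i}(x-t_l).
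\]
We compute $P_i[X_m]$ in $O(n^2)$ operations by Leibniz's rule
\[
((x-t)g)[x_0,\ldots,x_s]=(x_s-t)\,g[x_0,\ldots,x_s]+g[x_0,\ldots,x_{s-1}].
\]
All differences $x_s-t_l$ are known to HRA and have one sign $\theta$, since $X_m$ lies on one side of $G_j$. A nonzero divided difference of order $s$ of a product of $N$ factors therefore has the sign $\theta^{N-s}$, and no cancellation occurs. The sign of $P_i[X_m]$ does not depend on $i$, so each row of $M^{-1}$ alternates in sign. Hence $M^{-1}d$ is also free of cancellation.
\end{proof}

We have no polynomial bound on the length of the recursion for the minors. For Abel polynomials it can be replaced by a bidiagonal factorization, provided that a different factorization is used for each set of columns.

\begin{proposition}\label{prop:poly}
For $q=1$, each minor of $M$ can be computed to HRA in $O(n^4)$ operations, and the singular values in $O(n^7)$ operations.
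\end{proposition}

\begin{proof}
Let $u:=(j+t_1)/2$ and $w:=(t_{n+1}+j+1)/2$. Their distances to the nodes and to the integers are obtained to HRA from \eqref{eq:data}. For a polynomial $g$ of degree at most $N$, let $g_i$ be its coordinates in the basis $(x-u)^i(w-x)^{N-i}$, $0\le i\le N$. For an integer $c$, the polynomials $g$ and $(x-c)g$ have, in degree $N+1$, the coordinates
\begin{equation}\label{eq:up}
\frac{g_i+g_{i-1}}{w-u},\qquad \frac{(u-c)g_i+(w-c)g_{i-1}}{w-u}.
\end{equation}
The polynomials $g'$ and $(x-c)g'-Ng$ have, in degree $N-1$, the coordinates
\begin{equation}\label{eq:down}
(i+1)g_{i+1}-(N-i)g_i,\qquad (u-c)(i+1)g_{i+1}-(w-c)(N-i)g_i.
\end{equation}
Note that $u-c$ and $w-c$ have the same sign.

For integers $d\ge0$ consider the families
\[
\big(A_{m-d}(x-d)\big)_{m\in S},\ \ S\subseteq\{d,\ldots,d+N\},\qquad
\big((x-m)^{m-d-1}\big)_{m\in S},\ \ S\subseteq\{d+1,\ldots,d+N+1\}.
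\]
We show by induction on $N$ that the coordinate matrix of each family is $C=Q\binom R0$, where $Q$ is nonsingular and TP, $R$ is square, and $\det R$ is an explicit product. This is clear if $N=0$ or $S=\emptyset$. Primes below refer to a family in degree $N-1$.

Suppose that all members have degree less than $N$, or that the family is of the first kind with $d\notin S$. In the latter case it is $x-d$ times a family of the second kind. By \eqref{eq:up}, $C=\pm EC'$, where $E$ is an $(N+1)\times N$ bidiagonal matrix with positive entries on its two diagonals. Append the last unit vector to $E$ to obtain $\widehat E$, and take $Q=\widehat E(Q'\oplus1)$ and $R=\pm R'$.

Otherwise the family is of the first kind with $d\in S$, or of the second kind with $c:=d+N+1\in S$. We apply the corresponding identity
\begin{align*}
\tfrac{d}{dx}A_{m-d}(x-d)&=(m-d)\,A_{m-d-1}(x-d-1),\\
\big((x-c)\tfrac{d}{dx}-N\big)(x-m)^{m-d-1}&=(m-c)\,A_{m-d-1}(x-d-1).
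\end{align*}
Exactly one member $h$ is annihilated, and we place it first. Let $K$ send the coordinates of $g$ to $g_0$ followed by the relevant coordinates \eqref{eq:down}, with their common sign chosen to make the diagonal positive. Then $K$ is lower bidiagonal with negative subdiagonal, so $K^{-1}$ is TP. Moreover,
\[
KC=\begin{pmatrix}h_0&*\\0&C'\Delta\end{pmatrix},\qquad h_0=\frac{h(u)}{(w-u)^N},
\]
where $\Delta$ is a nonsingular diagonal integer matrix. So we may take $Q=K^{-1}(1\oplus Q')$, and $|\det R|=|h_0\det\Delta\det R'|$. The entries marked $*$ are never needed.

For $d=0$ and $N=n$, the matrix $Q$ is a product of at most $n$ factors. Each is bidiagonal or the inverse of a bidiagonal matrix, so its Neville multipliers and pivots are quotients of the entries in \eqref{eq:up} and \eqref{eq:down}.

Given $k$ of the nodes, append $n+1-k$ equally spaced nodes between the last of them and $w$. The collocation matrix $B$ of $(x-u)^i(w-x)^{n-i}$ at these nodes is a row scaling of the Vandermonde matrix at the increasing positive points $(t-u)/(w-t)$. Their differences are $(w-u)(t-t')/((w-t)(w-t'))$, so the bidiagonal decomposition of $B$ is known to HRA (see \cite[Section 4]{KMRR}). The required minor is $\det R$ times the leading principal minor of order $k$ of $BQ$, and its sign is given by Theorem \ref{thm:main}. At most $n$ applications of (H2) compute it, and (H1) gives the singular values.
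\end{proof}

Sign regularity turns into total positivity when we pass to Gramian matrices.

\begin{corollary}\label{cor:gram}
Let $0\le j<n$, and let $J$ be a nondegenerate interval in the closure of a nonempty gap $G_j$. The Gramian matrix of \eqref{eq:rot} for the inner product $\int_Jfg$ is STP. Its eigenvalues and its inverse can be computed to HRA, given to HRA $q-1$, the length of $J$, the distances from $J$ to the ends of $G_j$, and the weights and spacings of the Gauss--Legendre rule with $n+1$ nodes.
\end{corollary}

\begin{proof}
The Gramian matrix is $\widetilde M^T\Omega\widetilde M$, where $\widetilde M$ is the collocation matrix of \eqref{eq:rot} at the Gauss--Legendre nodes of $J$ and $\Omega$ is the diagonal matrix of weights. It is STP by Theorem \ref{thm:main} and the Cauchy--Binet formula. Its eigenvalues are the squared singular values of $\Omega^{1/2}\widetilde M$, to which Theorem \ref{thm:hra} and (H1) apply. Each entry of $\widetilde M^{-1}\Omega^{-1}\widetilde M^{-T}$ is a sum of terms of equal sign.
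\end{proof}

By \eqref{eq:sym}, the case $j=0$ covers the Gramian matrix of \eqref{eq:def} on $[0,1]$ for every $q>0$ and $\alpha\ge\max(1,q)$. In \cite{KMRR} this matrix was treated for $\alpha\le0$.

\section{Examples}\label{sec:ex}

The following examples are exact calculations; no floating point experiments are reported.

\textbf{The gaps.} The gap $G_0$ is never empty, and $G_1$ is nonempty exactly when $q<(1+\sqrt5)/2$. For $q=2$ the only gap is $(0,1/2)$. For $q=3/2$ the gaps are $(0,2/3)$ and $(1,10/9)$. Each $G_j$ tends to $(j,j+1)$ as $q\to1$.

\textbf{A mixed signature.} Let $q=1$, $n=3$ and $j=1$. The rotated basis is $(x(2-x),\,x(x-3)^2,\,1,\,x)$. Its collocation matrix at $1.2,\,1.4,\,1.6,\,1.8$ is
\[
\begin{pmatrix}
0.96&3.888&1&1.2\\
0.84&3.584&1&1.4\\
0.64&3.136&1&1.6\\
0.36&2.592&1&1.8
\end{pmatrix}.
\]
The leading principal minors are $0.96$, $0.17472$, $-0.00704$ and $-0.000768$, in agreement with the signature $(+,+,-,-)$.

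\textbf{Removing a cancellation.} For the same basis,
\[
\delta_{\{2,3\}}(t_1,t_2)=t_1t_2\big(1-(2-t_1)(2-t_2)\big),
\]
which suffers cancellation when both nodes approach $1$. Case B moves them to $X_1=\{1,1\}$ and gives
\[
1-(2-t_1)(2-t_2)=\frac{(t_1-1)(3-t_2)^2+(t_2-1)(6-t_1-t_2)}{5-t_2}.
\]
Every factor on the right is a sum of positive integers and data \eqref{eq:data}.

\section{Conclusions and final remarks}\label{sec:con}

The $q$-Abel basis keeps a complete sign structure in every nonempty gap $G_j$. On passing from one gap to the next, one polynomial moves from the front of the basis to the back, and the initial positive part of the signature grows by one. This yields a rule of signs and computations to HRA, even though for $1\le j<n$ no ordering of the basis is totally positive.

Three questions remain for $q\ne1$. The ends of the maximal intervals of strict sign regularity have been located only up to a factor $q$. Intervals that meet no gap have not been studied. Finally, we do not know whether the polynomial cost in Proposition \ref{prop:poly} can be attained.

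\begin{thebibliography}{99}

\bibitem{Cigler} Cigler, J.: $q$-Abel polynomials. arXiv:0802.2886 (2008)

\bibitem{DGESVD} Demmel, J., Gu, M., Eisenstat, S., Slapni\v{c}ar, I., Veseli\'c, K., Drma\v{c}, Z.: Computing the singular value decomposition with high relative accuracy. Linear Algebra Appl. 299, 21--80 (1999)

\bibitem{FGK} Fomin, S., Grigoriev, D., Koshevoy, G.: Subtraction-free complexity, cluster transformations, and spanning trees. Found. Comput. Math. 16, 1--31 (2016)

\bibitem{Gilmore} Gilmore, T.: Trees, forests, and total positivity: I. $q$-trees and $q$-forests matrices. Electron. J. Combin. 28(3) (2021)

\bibitem{Huang} Huang, R.: A qd-type method for computing generalized singular values of BF matrix pairs with sign regularity to high relative accuracy. Math. Comp. 89, 229--252 (2020)

\bibitem{Johnson} Johnson, W.P.: $q$-extensions of identities of Abel--Rothe type. Discrete Math. 159, 161--177 (1996)

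\bibitem{Karlin} Karlin, S.: Total Positivity, Vol. I. Stanford University Press (1968)

\bibitem{KP} Karlin, S., Proschan, F.: P\'olya type distributions of convolutions. Ann. Math. Statist. 31, 721--736 (1960)

\bibitem{KMRR} Khiar, Y., Mainar, E., Royo-Amondarain, E., Rubio, B.: Total positivity and accurate computations related to $q$-Abel polynomials. J. Sci. Comput. (2024), doi:10.1007/s10915-024-02699-8, arXiv:2410.04432

\bibitem{Koev} Koev, P.: Accurate computations with totally nonnegative matrices. SIAM J. Matrix Anal. Appl. 29, 731--751 (2007)

\bibitem{KD} Koev, P., Dopico, F.: Accurate eigenvalues of certain sign regular matrices. Linear Algebra Appl. 424, 435--447 (2007)

\bibitem{Kratt} Krattenthaler, C.: Advanced determinant calculus. S\'em. Lothar. Combin. 42, B42q (1999)

\bibitem{PS} P\'olya, G., Szeg\H{o}, G.: Problems and Theorems in Analysis II. Springer (1976)

\bibitem{Sokal} Sokal, A.D.: Total positivity of some polynomial matrices that enumerate labeled trees and forests I. Forests of rooted labeled trees. Monatsh. Math. 200, 389--452 (2023)

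\end{thebibliography}

\end{document}
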